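\documentclass[10pt, conference, compsocconf]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{mathptmx}
\usepackage{paralist}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\PoA}{\mathit{PoA}}

\title{The price of anarchy of network delay-aware load balancing: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selfish organizations split their requests among shared servers. Each request suffers a constant communication delay and a handling time proportional to the load of its server. For a homogeneous network with speed $s$, delay $c$ and average load $l_{av}$, Skowron and Rzadca showed that the price of anarchy, taken in the worst case over the number of servers, is $1+2cs/l_{av}+O((cs/l_{av})^2)$.

We give a shorter proof. An organization that spreads its requests evenly sees exactly the average load, whatever the others do. In an equilibrium it can be no worse off. This observation replaces the analysis of equilibrium loads and removes the quadratic term from the upper bound. The lower bound uses the original instance, verified by completing a square. The upper bound argument also extends to arbitrary speeds and arbitrary finite delays.
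\end{abstract}

\section{Introduction}

In a federation of clouds, or in a content delivery network run by several providers, a busy organization can send requests to remote servers. It then pays a network delay in exchange for less congestion. A selfish organization ignores the congestion that it causes for others, so it may relay too much. The resulting loss is measured by the price of anarchy~\cite{KP}: the worst ratio between the total processing time in a Nash equilibrium and in an optimal solution.

Skowron and Rzadca~\cite{SR} studied such systems with divisible loads and linear congestion. Their main theorem (Theorem~1 in~\cite{SR}) concerns homogeneous networks, in which all servers have speed $s$ and all links have delay $c$. It states that $\PoA = 1+2cs/l_{av}+O((cs/l_{av})^2)$, where $l_{av}$ is the average load. Their proof ends with the explicit bounds
\begin{equation}\label{eq:original}
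1+\frac{2cs}{l_{av}}-4\Big(\frac{cs}{l_{av}}\Big)^2 \le \PoA \le 1+\frac{2cs}{l_{av}}+\Big(\frac{cs}{l_{av}}\Big)^2 .
\end{equation}
Here the worst case must also be taken over the number of servers; Section~\ref{sec:size} explains why.

The original upper bound rests on a structural lemma: in an equilibrium, any two loads differ by at most $cs$. That lemma is proved by contradiction, by considering a small transfer between two servers and comparing what every organization sends to each of them. The lemma then bounds the variance of the loads, and the communication time is estimated separately. We show that these steps can all be dropped. It is enough to compare each organization's cost with the cost of one fixed strategy, which does not depend on the other organizations.

This note contains three results.
\begin{inparaenum}[(i)]
\item We prove~\eqref{eq:original} directly from the definitions, with the upper bound improved to $1+2cs/l_{av}$.
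\item The same proof shows that for a homogeneous network of exactly $m$ servers the first-order term is $(1-1/m)\,2cs/l_{av}$.
\item We extend the upper bound to arbitrary speeds and finite delays, a case that~\cite{SR} studies by simulation. The extension is tight to first order for large loads proportional to the speeds.
\end{inparaenum}

\section{Mathematical model}

We use the model of~\cite{SR}.\medskip

\noindent
\textbf{Organizations, servers, delays}\quad
There are $m$ organizations. Organization $i$ has a server of speed $s_i>0$ and a divisible \emph{own load} of $n_i\ge 0$ requests. The communication delay from $i$ to $j$ is $c_{ij}\ge 0$, with $c_{ii}=0$. The network is \emph{homogeneous} if $s_i=s$ for all $i$ and $c_{ij}=c$ for all $i\ne j$.\medskip

\noindent
\textbf{States, current loads}\quad
Organization $i$ chooses the amounts $r_{ij}\ge 0$ of its requests to be executed on each server $j$, subject to $\sum_j r_{ij}=n_i$. The matrix $(r_{ij})$ is a \emph{state}. The \emph{load} of server $j$ is $l_j=\sum_i r_{ij}$. The average load
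\[
l_{av}=\frac1m\sum_j l_j=\frac1m\sum_i n_i
\]
is the same in every state. We assume that $l_{av}>0$.\medskip

\noindent
\textbf{Completion times}\quad
The \emph{cost} of organization $i$ is the total processing time of its requests,
\[
C_i=\sum_j r_{ij}\Big(\frac{l_j}{2s_j}+c_{ij}\Big).
\]
The total cost is therefore
\begin{equation}\label{eq:total}
\sum_i C_i=\sum_j\frac{l_j^2}{2s_j}+\sum_{i,j}r_{ij}c_{ij}.
\end{equation}

\noindent
\textbf{Problem formulation}\quad
A state is a \emph{Nash equilibrium} if no organization can lower its cost by changing only its own row. For homogeneous networks with given $c$, $s$ and $l_{av}$, consider the ratio of the total cost of an equilibrium to the optimal total cost. Let $\PoA_m$ be the supremum of this ratio over all own loads $n_1,\dots,n_m$ with average $l_{av}$ and over all their equilibria. Let $\PoA=\sup_m \PoA_m$.

\section{Selfish organizations}

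\subsection{Homogeneous network}

\begin{theorem}\label{thm:main}
Let $c,s,l_{av}>0$ and $\delta=2cs/l_{av}$. In a homogeneous network of $m\ge1$ servers,
\[
1+\Big(1-\frac1m\Big)(\delta-\delta^2)\le \PoA_m\le 1+\Big(1-\frac1m\Big)\delta .
\]
Consequently, in the worst case over $m$,
\[
1+\frac{2cs}{l_{av}}-4\Big(\frac{cs}{l_{av}}\Big)^2\le \PoA\le 1+\frac{2cs}{l_{av}} .
\]
\end{theorem}

\begin{proof}
(upper bound) By~\eqref{eq:total} and $\sum_j l_j^2\ge m\,l_{av}^2$, every state has total cost at least $B=m\,l_{av}^2/(2s)$.

Suppose that organization $i$ sends $n_i/m$ requests to each server, including its own. Whatever the others do, the resulting loads $l_j$ have average $l_{av}$, so its cost is
\begin{equation}\label{eq:even}
\sum_j\frac{n_i}{m}\Big(\frac{l_j}{2s}+c_{ij}\Big)=n_i\Big(\frac{l_{av}}{2s}+\Big(1-\frac1m\Big)c\Big).
\end{equation}
In an equilibrium, $C_i$ is at most this value. Summing over $i$ gives $\sum_i C_i\le B\,(1+(1-\frac1m)\delta)$.

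(tightness) As in~\cite{SR}, let $n_i=l_{av}$ for all $i$. The state without relaying costs $B$, so it is optimal.

Assume first that $\delta\le1$. Let each organization relay $(l_{av}-2cs)/m\ge0$ requests to every other server and keep the remaining $a=2cs+(l_{av}-2cs)/m$. Then every load equals $l_{av}$, and $2s\,c_{ij}=a-r_{ij}$ for all $i,j$, including $i=j$. If organization $i$ switches to any row $(x_j)$, the load of server $j$ becomes $l_{av}-r_{ij}+x_j$. Its new cost satisfies
\begin{align*}
2s\,C_i&=\sum_j x_j\,(l_{av}+a+x_j-2r_{ij})\\
&=(l_{av}+a)\,n_i-\sum_j r_{ij}^2+\sum_j(x_j-r_{ij})^2 .
\end{align*}
This is smallest at $x_j=r_{ij}$, so the state is an equilibrium. By~\eqref{eq:total}, its total cost is
\[
B+c(m-1)(l_{av}-2cs)=B\Big(1+\Big(1-\frac1m\Big)(\delta-\delta^2)\Big).
\]

At $\delta=1$ this equilibrium relays nothing, so it remains an equilibrium when $c$ is increased. Hence for $\delta>1$ we have $\PoA_m\ge1$, which implies the stated lower bound.

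The upper bound on $\PoA$ follows from $1-\frac1m\le1$, and the lower bound follows by letting $m\to\infty$.
\end{proof}

\subsection{The number of servers}\label{sec:size}

Theorem~\ref{thm:main} implies both inequalities in~\eqref{eq:original}. The statement in~\cite{SR} does not mention $m$, and the last step of its lower bound discards a term that vanishes only as $m\to\infty$. The supremum over $m$ is in fact necessary. For fixed $m$ and $\delta<1/m$, Theorem~\ref{thm:main} gives
\[
\PoA_m\le 1+\delta-\delta/m<1+\delta-\delta^2,
\]
so the lower bound in~\eqref{eq:original} fails for $\PoA_m$. On the other hand, as soon as $m\ge1/\delta$, the theorem gives $1+\delta-2\delta^2\le \PoA_m\le1+\delta$.

\section{Extension: different speeds and delays}

This section is not needed for Theorem~\ref{thm:main}. When the speeds differ, we replace the even split by the split proportional to the speeds. Let $N=\sum_i n_i$, $S=\sum_j s_j$ and $w_j=s_j/S$. Define the mean delays
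\[
\bar c_i=\sum_j w_jc_{ij},\qquad \bar c=\frac1N\sum_i n_i\bar c_i .
\]

\begin{proposition}\label{prop:hetero}
In a network with arbitrary speeds and finite delays, the total cost of every Nash equilibrium is at most $1+2\bar cS/N$ times the optimum. If the network is fixed, $n_i=w_iN$ for all $i$, and $N\to\infty$, then some equilibrium has ratio $1+2\bar cS/N-O(N^{-2})$.
\end{proposition}

\begin{proof}
(upper bound) By~\eqref{eq:total} and the Cauchy--Schwarz inequality, every state costs at least $N^2/(2S)$. If organization $i$ sends $w_jn_i$ requests to each server $j$, then, whatever the others do, its cost is
\[
\sum_j w_jn_i\Big(\frac{l_j}{2s_j}+c_{ij}\Big)=n_i\Big(\frac{N}{2S}+\bar c_i\Big).
\]
Thus an equilibrium costs at most $N^2/(2S)+N\bar c$ in total.

(tightness) For $n_i=w_iN$, the state without relaying costs $N^2/(2S)$ and is optimal. Put $e_{ij}=c_{ij}-\bar c_i$, $u_j=\frac1{m+1}\sum_k e_{kj}$, and
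\[
r_{ij}=w_jn_i+2s_j(u_j-e_{ij}).
\]
Since $\sum_j s_je_{kj}=0$ for every $k$, row $i$ sums to $n_i$. The second term does not depend on $N$, so all entries are positive for large $N$. The loads are $l_j=w_jN-2s_ju_j$. Hence
\[
\frac{l_j+r_{ij}}{2s_j}+c_{ij}=\frac{N+n_i}{2S}+\bar c_i=:\lambda_i
\]
for every $j$. Adding a vector $(y_j)$ with zero sum to row $i$ changes $C_i$ by $\lambda_i\sum_j y_j+\sum_j y_j^2/(2s_j)\ge0$, so the state is an equilibrium. Finally, $\sum_{i,j}r_{ij}c_{ij}=N\bar c+O(1)$, so by~\eqref{eq:total} its total cost is at least $N^2/(2S)+N\bar c-O(1)$.
\end{proof}

Both upper bounds use a deviation that does not depend on the state. By taking expectations, they also hold for any distribution over states in which no organization can lower its expected cost by committing to a fixed row. These distributions are the coarse correlated equilibria, and they include the mixed Nash equilibria.

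\section{Related work}

The model, the estimate~\eqref{eq:original}, and the instance and equilibrium in the tightness part of Theorem~\ref{thm:main} are due to Skowron and Rzadca~\cite{SR}. They check that equilibrium with two inequalities, for transfers from and to the local server. Completing the square covers all deviations at once. We know of no other earlier proof of their theorem. Their later paper~\cite{SR2} allows more general load functions, but its subject is the cooperative problem.

Summing the equilibrium conditions for deviations chosen independently of the state is a standard technique, and so is the resulting extension to coarse correlated equilibria. Roughgarden~\cite{Roughgarden} formalized it as smoothness. Our upper bounds are instances of the variant called semi-smoothness, introduced by Lucier and Paes Leme~\cite{LPL}. The closest use we know is by Anshelevich, Postl and Wexler~\cite{APW}, who apply random deviations to cut games and to the balancing of indivisible jobs with conflicts. The cost that a player can guarantee against arbitrary opponents also serves as a baseline for congestion games in~\cite{PGLM}. What we add is the observation that, in the model of~\cite{SR}, the cost~\eqref{eq:even} is independent of the opponents and already gives the tight first-order term.

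The inefficiency in the lower bound comes from equally loaded servers forwarding requests to one another. Kameda and Pourtallier~\cite{KamedaPourtallier} had studied this phenomenon earlier in symmetric distributed systems. Colini-Baldeschi et al.~\cite{CCMS} study the convergence of the price of anarchy to~$1$ under heavy traffic in nonatomic routing games. Their players are infinitesimal, whereas here an organization controls a whole stream of requests.

\section{Conclusions}

With linear congestion and finite constant delays, an organization can secure the handling time of a perfectly balanced system on its own. It pays at most one network delay per request for doing so. This gives the upper bound $1+2cs/l_{av}$ in homogeneous networks with no information about the shape of the equilibria, and the bound is tight to first order in the worst case over the number of servers. The argument requires that every organization can reach every server, so it does not cover networks with forbidden links.

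\end{document}
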